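# Vanishing Discount Asymptotics for Stochastic Optimal Control Problems with Running Maximum Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected maximum of $e^{-\lambda t}g(X_t)$ is minimized over uniformly elliptic controlled diffusions on a torus of dimension $d\ge2$, and the limit $\lambda\to0$ is studied. The cost $g$ has a single positive peak, asymptotically homogeneous of degree $\beta$. Away from the peak, the gap between $\max g$ and the value is shown to be equivalent to a constant times $\lambda^{\beta/(\alpha+\beta)}$, where $\alpha$ is the scaling exponent of the Bellman operator frozen at the peak. If $\alpha=0$, the rate is $\lambda\log(1/\lambda)$. For $\alpha>0$ the constant is determined by a nonlinear Volterra equation. It is at most the mean of a Weibull law, and the case of equality is characterized. Finally, suppose that the peak has a $C^2$ profile and that the diffusion matrices available there form a Pucci set or a smooth convex body. Then feedbacks that ignore the running maximum attain the optimal constant if and only if the profile has the same level sets as the fundamental solution.

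## 1. Introduction

We study the behaviour for small $\lambda>0$ of the control problem

$$
(1.1)\qquad
\begin{cases}
v_\lambda(x):=\displaystyle\inf_u\mathbb E\Big[\sup_{t\ge0}e^{-\lambda t}g(X_t)\Big],\\
dX_t=b(X_t,u_t)\,dt+\sigma(X_t,u_t)\,dB_t,\qquad X_0=x,
\end{cases}
$$

with periodic data and nondegenerate noise. In this setting no control can keep the state away from the maximum point of $g$ forever, so $v_\lambda\to\max g$. The effect of the control is entirely contained in the gap $\max g-v_\lambda$. We ask how large this gap is, and whether the controller has to remember the past maximum in order to obtain it.

Running maximum costs for diffusions were treated on a finite horizon in [5, 7, 9, 16]. Problem (1.1) was analysed for fixed $\lambda$ by Kröner, Picarelli and Zidani [18]. They add a variable $y$ that records the past maximum and characterize the augmented value function by a Hamilton–Jacobi–Bellman (HJB) equation with mixed boundary conditions. The small discount limit is classical for integral costs [2], and ergodic problems with supremum cost were considered for deterministic systems in [1]. For finite Markov decision processes, examples where a maximum-type criterion requires memory are given in [23].

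Without control, the question belongs to extreme value theory. We refer to [8] for maxima of one-dimensional diffusions, to [11] for weighted maxima of independent variables, and to [12, 22] for small holes and their hitting times. With control, the relevant tool is the fundamental solution $\Phi$ of a fully nonlinear operator, constructed by Armstrong, Sirakov and Smart [3], who also relate its exponent $\alpha$ to recurrence. Anomalous exponents for controlled martingales appear in [4], and fundamental solutions are used for homogenization with small obstacles in [21]. To our knowledge, the asymptotics of (1.1) have not been determined before.

Suppose that $d\geq2$, that $\max g=1$ is attained only at $0$, and that $1-g\sim q$ there, with $q$ positive and homogeneous of degree $\beta$. For $\alpha>0$ and $x\ne0$ we prove (Theorem 5.3)

$$
(1.2)\qquad 1-v_\lambda(x)\sim V(\infty)\,\lambda^{\beta/(\alpha+\beta)} .
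$$

Here $V$, the limit of the rescaled augmented value function, solves

$$
(1.3)\qquad V'(z)+\kappa\,\mathcal C\big[(V(z)-V(\cdot))^+\big]=1,\qquad V(0)=0 .
$$

The number $\kappa$ is the ergodic constant of an HJB equation with a pole. The functional $\mathcal C$ is a nonlinear capacity, defined by an undiscounted running maximum problem at the peak. The remaining case $\alpha=0$ is Theorem 3.3. As an illustration, in the plane a controller who may damp either coordinate of the noise by a factor $\mu\in(0,1)$ obtains, at a nondegenerate peak, a gap of order $\lambda^{(4/\pi)\arctan\mu}$.

Next we show that, for each single threshold, the best probability of staying below it has a Weibull limit (Theorem 5.4). Different thresholds may call for different controls, and $V(\infty)$ equals the Weibull mean exactly when $\mathcal C$ is additive. For $C^2$ profiles and for Pucci or smooth sets of diffusion matrices, we settle when this happens, and we prove that it is also exactly the case in which the variable $y$ can be dropped (Theorem 6.1). For instance, with a Pucci set and a nondegenerate peak, forgetting the past maximum costs a fixed fraction of the gap unless $D^2g(0)$ is a multiple of the identity.

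Section 2 fixes the setting. Sections 3 and 4 construct $\kappa$, $\mathcal C$ and $V$. The limit is taken in Section 5, Markov strategies are discussed in Section 6, and Section 7 contains examples.

## 2. Formulation of the problem

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and let $|x|$ be the distance to $0$. Controls are progressively measurable with values in a compact set $U$. We put $a:=\frac12\sigma\sigma^T$ and assume throughout:

**(H1)** $b$ and $\sigma$ are continuous on $\mathbb T^d\times U$ and Lipschitz in $x$ uniformly in $u$, and $\nu I\le a\le\nu^{-1}I$ for some $\nu>0$.

**(H2)** $g$ is continuous, $\max g=1$ is attained only at $0$, and $(1-g(x))/q(x)\to1$ as $x\to0$. Here $q\in C(\mathbb R^d)$ is positive away from $0$ and positively homogeneous of degree $\beta>0$.

Any positive maximum can be normalized to $1$. The augmented value function of [18] is

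$$
\vartheta_\lambda(x,y):=\inf_u\mathbb E\Big[\sup_{t\ge0}e^{-\lambda t}g(X_t)\vee y\Big].
$$

We use the weak formulation, in which the filtered space is part of the control. This does not change the values. Controls may be conditioned and concatenated at stopping times, and the dynamic programming principle (DPP) holds; see [13, 14].

A *Markov strategy* is a Borel map $\hat u:[0,\infty)\times\mathbb T^d\to U$ together with a strong Markov family $(\mathbb P_{t,x})$, Borel in $(t,x)$, of weak solutions with $u_s=\hat u(s,X_s)$. For uniformly elliptic coefficients, every Borel feedback admits such a family [19].

Set

$$
L^u\phi:=\operatorname{Tr}[a(x,u)D^2\phi]+b(x,u)\cdot D\phi,\qquad \mathcal L\phi:=\min_{u\in U}L^u\phi,\qquad F(P):=\min_{u\in U}\operatorname{Tr}[a(0,u)P].
$$

The operators $\mathcal L$ and $F$ are positively homogeneous and superadditive. For them we use the strong maximum principle, the Harnack inequality and the interior $C^2$-Hölder estimates [10, 15, 24]. In particular, viscosity solutions with Lipschitz right-hand side are classical.

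We need two results of [3, Theorems 3 and 6 in the arXiv version], applied to $-F$.

**(F1)** There are a unique $\alpha>-1$ and a solution $\Phi$ of $F(D^2\Phi)=0$ in $\mathbb R^d\setminus\{0\}$ such that either $\alpha\Phi>0$ and $\Phi(t\xi)=t^{-\alpha}\Phi(\xi)$, or $\alpha=0$ and $\Phi(t\xi)=\Phi(\xi)-\log t$. We fix one such $\Phi$.

**(F2)** If $\alpha>0$, and $w\ge0$ solves $F(D^2w)=0$ outside a ball and tends to $0$ at infinity, then $w/\Phi$ has a finite limit at infinity.

**Lemma 2.1.** *One has $\alpha\ge d-2$, with equality if and only if all matrices $a(0,u)$ are proportional.*

*Proof.* Fix $u_0$ and choose linear coordinates in which $a(0,u_0)=I$. Then $\Delta\Phi\ge0$, and taking spherical means gives $\alpha\ge d-2$. If equality holds, the spherical means of $\Delta\Phi$ vanish, so $\Phi$ is harmonic and hence radial. Thus the level sets of $\Phi$ determine every $a(0,u_0)$ up to a factor. The converse is clear. ∎

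So $\alpha>0$ unless $d=2$ and the matrices are proportional. We set $\Phi(0)=+\infty$ and introduce the *frozen system*

$$
\Xi_t=\xi+\int_0^t\sigma(0,u_s)\,dB_s\in\mathbb R^d .
$$

**Lemma 2.2.** *Uniformly in the initial point and the control:*

(i) $\mathbb P(|\Xi_T|\le K)\to0$ *as $T\to\infty$, for each $K$;*

(ii) $\sup_{t\ge1}\mathbb P(|X_t|\le r)\to0$ *as $r\to0$.*

*Proof.* Let $k=\nu/8$, $c=2kd\nu$, $s=T-t+K^2$ and $\phi(t,y)=s^{-c}e^{-k|y|^2/s}$. For coefficients as in (H1) with drift bounded by $\bar b$, differentiation gives

$$
\frac{(\partial_t+L^u)\phi}{\phi}\le-\frac{k|y|^2}{2s^2}+\frac{2k\bar b|y|}{s}\le2k\bar b^2 .
$$

By Itô's formula, such a process in $\mathbb R^d$ started at $y_0$ lies in $\overline B_K$ at time $T$ with probability at most

$$
e^{k+2k\bar b^2T}(K^2/T)^c\,e^{-k|y_0|^2/(T+K^2)} .
$$

For (i), take $\bar b=0$. For (ii), condition at time $t-1$, take $T=1$ and $K=r$, and sum over the lattice translates of the initial point. ∎

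## 3. An ergodic HJB equation with a pole

In the linear case, mean hitting times of small sets are computed from a Green function with constant right-hand side, as in [12]. We construct its analogue for $\mathcal L$. The barriers are powers of $\Phi$, as in [3].

**Proposition 3.1.** *There is exactly one $\kappa\in\mathbb R$ for which some $G\in C^2(\mathbb T^d\setminus\{0\})$ satisfies*

$$
(3.1)\qquad \mathcal LG=\kappa,\qquad \lim_{x\to0}G(x)/\Phi(x)=1 .
$$

*Moreover $\kappa>0$, and one can take $G\ge0$.*

*Proof.* **Step 1: barriers.** Let $h_\pm(t)=t\pm t^{1-\delta}$, with $0<\delta<1$ and $\alpha\delta<1$. By (H1) and homogeneity, $|\mathcal L\Phi|\le C|x|^{-\alpha-1}$ near $0$. Euler's identity gives $|D\Phi|\ge c|x|^{-\alpha-1}$. In

$$
L^uh_\pm(\Phi)=h_\pm'(\Phi)L^u\Phi+h_\pm''(\Phi)\,D\Phi\cdot aD\Phi
$$

the last term therefore dominates $|\mathcal L\Phi|$, since $\Phi^{-1-\delta}|x|^{-\alpha-1}\to\infty$. Hence, for some small $r_0$ and for $c_1=1/(d\nu)$,

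$$
\mathcal Lh_+(\Phi)<0<\mathcal Lh_-(\Phi)\ \text{ in }B_{r_0}\setminus\{0\},\qquad \mathcal L(c_1|x|^2)\ge1\ \text{ in }B_{r_0}.
$$

**Step 2: a nonnegative solution of $\mathcal Lw=1$.** Let $\chi_n\ge0$ be smooth, nonzero and supported in $B_{1/n}$. By [2], the periodic problem $\mathcal L\phi_n+\chi_n=\kappa_n$ has a solution $(\phi_n,\kappa_n)$. The strong maximum principle gives $\kappa_n>0$. The function $w_n=(\phi_n-\min\phi_n)/\kappa_n$ satisfies $\mathcal Lw_n\le1$, with equality outside $B_{1/n}$.

Since $\mathcal L(w_n-c_1|x|^2)\le0$ in $B_{r_0}$, the minimum principle yields $\min_{|x|\ge r_0}w_n\le c_1r_0^2$. The punctured torus is connected. By the Harnack inequality and interior estimates, a subsequence converges there to some $w\ge0$ with $\mathcal Lw=1$.

**Step 3: behaviour at the pole.** The function $\tilde w=w+c_1(r_0^2-|x|^2)$ is nonnegative and satisfies $\mathcal L\tilde w\le0$ in $B_{r_0}\setminus\{0\}$. Fix $t_0$ large and let $m(t)=\min_{\{\Phi=t\}}\tilde w$. Comparison on $\{t_0\le\Phi\le t\}$ gives

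$$
\tilde w\ge m(t)\,\frac{h_-(\Phi)-h_-(t_0)}{h_-(t)-h_-(t_0)} .
$$

So $m(t)/(h_-(t)-h_-(t_0))$ is nonincreasing, and $m(t)/t\to\ell\in[0,\infty)$.

If $\alpha>0$, put $\varphi(r)=r^{-\alpha}$, $S=\{\Phi=1\}$ and $\Phi_0=\Phi$. If $\alpha=0$, put $\varphi(r)=\log(1/r)$, $S=\{\Phi=0\}$ and $\Phi_0=1$. The minimum over $S$ of $w(r\,\cdot)/\varphi(r)$ tends to $\ell$ as $r\to0$. By the Harnack inequality, these functions are precompact on $\mathbb R^d\setminus\{0\}$. Every limit $w_0$ solves $F(D^2w_0)=0$ and satisfies $w_0\ge\ell\Phi_0$, with equality at a point of $S$. The strong maximum principle gives $w_0=\ell\Phi_0$. Hence $w/\Phi\to\ell$.

**Step 4: conclusion.** Extend $h_+(\Phi)$ from a neighbourhood of $0$ to $\bar G\in C^2(\mathbb T^d\setminus\{0\})$, so that $\mathcal L\bar G\le C$. If $\ell=0$, then $w-\eta\bar G$ attains a maximum for every $\eta>0$. There $1=\mathcal Lw\le\eta C$, which is false for small $\eta$. So $\ell>0$, and we take $G=w/\ell$ and $\kappa=1/\ell$.

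If $(G',\kappa')$ is another solution and $\theta>1$, then $G'-\theta G$ attains a maximum, whence $\kappa'\le\theta\kappa$. By symmetry $\kappa'=\kappa$. ∎

Set $G(0)=\infty$ and $\tau_N:=\inf\{t:G(X_t)\ge N\}$. Let $u^*$ be a stationary Markov strategy whose feedback minimizes $L^uG(x)$ for $x\neq0$.

**Corollary 3.2.** *If $G(x)\le N$, then for every control*

$$
(3.2)\qquad \mathbb E\,G(X_{t\wedge\tau_N})\ge G(x)+\kappa\,\mathbb E[t\wedge\tau_N],
$$

*with equality for $u^*$. For all $x$ and all controls, $\mathbb E\tau_N\le N/\kappa$ and $\mathbb E\tau_N^2\le2N^2/\kappa^2$.*

*Proof.* Itô's formula gives (3.2), and hence the bound on the mean. By conditioning, $\mathbb E\tau_N^2=2\int_0^\infty\mathbb E(\tau_N-t)^+dt\le2(N/\kappa)\,\mathbb E\tau_N$. ∎

From now on $f:=-\log g^+$, with values in $[0,\infty]$. It is positive away from $0$, and $f\sim q$ at $0$.

**Theorem 3.3.** *Let (H1)–(H2) hold and $\alpha=0$. For every $x\ne0$,*

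$$
1-v_\lambda(x)\sim\frac{\lambda\log(1/\lambda)}{\beta\kappa}\qquad(\lambda\to0).
$$

*Proof.* We have $1-v_\lambda=\sup_u\mathbb E[1-e^{-S}]$ with $S=\inf_t(\lambda t+f(X_t))$. Let $N_\pm=(1\pm\delta)\beta^{-1}\log(1/\lambda)$. Since $(\log f)/G\to-\beta$ at $0$, for small $\lambda$ we have $f\le\lambda$ on $\{G\ge N_+\}$ and $f\ge\lambda^{1-\delta/2}$ on $\{G\le N_-\}$. Thus

$$
\lambda\,(\tau_{N_-}\wedge\lambda^{-\delta/2})\le S\le\lambda\tau_{N_+}+\lambda .
$$

For every control, $\mathbb ES\le\lambda(N_+/\kappa+1)$ and $\mathbb ES^2=O(\lambda^2\log^2\lambda)$. Under $u^*$,

$$
\mathbb E[\tau_{N_-}\wedge\lambda^{-\delta/2}]\ge\frac{N_--G(x)}{\kappa}-\lambda^{\delta/2}\,\mathbb E\tau_{N_-}^2 .
$$

Let $\lambda\to0$ and then $\delta\to0$. ∎

## 4. The effective equation

In Sections 4–6 we assume $\alpha>0$. Let $\gamma:=\alpha/\beta$, and let $\Phi_-$ and $\Phi_+$ be the minimum and maximum of $\Phi$ on $\{q=1\}$. Then

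$$
\Phi_-q^{-\gamma}\le\Phi\le\Phi_+q^{-\gamma}.
$$

We call the peak *adapted* if $\Phi_-=\Phi_+$, that is, if $q$ and $\Phi$ have the same level sets.

Let $\mathcal P_z$ be the set of continuous nonincreasing functions on $[0,\infty]$ that vanish on $[z,\infty]$, with the uniform norm. Let $\mathcal P=\bigcup_z\mathcal P_z$. For $\psi\in\mathcal P$ define

$$
w_\psi(\xi):=\inf_u\mathbb E\Big[\sup_{t\ge0}\psi(q(\Xi_t))\Big].
$$

**Proposition 4.1.** *For $\psi\in\mathcal P_z$, the function $w_\psi$ is continuous and is a classical solution of $F(D^2w_\psi)=0$ in $\{q>z\}$. The limit*

$$
(4.1)\qquad \mathcal C[\psi]:=\lim_{|\xi|\to\infty}w_\psi(\xi)/\Phi(\xi)
$$

*exists and has the following properties.*

(i) *$\mathcal C$ is nondecreasing, positively homogeneous and superadditive, and $\mathcal C[\psi(\cdot/s)]=s^\gamma\mathcal C[\psi]$.*

(ii) *$\mathcal C$ is Lipschitz on $\mathcal P_z$, and (4.1) is uniform on compact subsets of $\mathcal P_z$.*

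(iii) *The number $c_0:=\sup\{\mathcal C[\chi]:\chi\in\mathcal P_1,\ \chi\le1\}$ lies in $[1/\Phi_+,1/\Phi_-]$, and*

$$
\mathcal C[\psi]\ge\mathcal C_0[\psi]:=c_0\int_0^\infty s^\gamma\,(-d\psi(s)).
$$

*Equality holds for all $\psi$ if and only if $\mathcal C$ is additive.*

(iv) *$\mathcal C$ is additive if the peak is adapted, or if all $a(0,u)$ are proportional.*

*Proof.* The function $\psi\circ q$ is uniformly continuous and $\Xi-\xi$ does not depend on $\xi$, so $w_\psi$ is continuous. The cost vanishes in $\{q>z\}$, and the DPP gives the equation there in the viscosity sense, hence classically.

Away from $0$, the process $\Phi(\Xi)$ is a local submartingale for every control. It is a local martingale for a feedback $\bar u$ minimizing $\operatorname{Tr}[a(0,u)D^2\Phi]$. Stop it on $\{q=s\}$ or on a large sphere. For $q(\xi)\geq s$ this gives

$$
(4.2)\qquad \mathbb P\big(\inf_tq(\Xi_t)\le s\big)\ge\frac{s^\gamma\Phi(\xi)}{\Phi_+}\ \text{ for all }u,\qquad \mathbb P\big(\inf_tq(\Xi_t)\le s\big)\le\frac{s^\gamma\Phi(\xi)}{\Phi_-}\ \text{ for }\bar u .
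$$

In particular,

$$
(4.3)\qquad w_\psi\le\psi(0)\,\big(1\wedge z^\gamma\Phi/\Phi_-\big),
$$

and (F2) gives (4.1).

(i) These properties follow from the definition and Brownian scaling.

(ii) Let $\psi,\tilde\psi\in\mathcal P_z$ and $\delta=\|\psi-\tilde\psi\|$, so that $|w_\psi-w_{\tilde\psi}|\le\delta$. Choose $R$ with $\{q\le z\}\subset B_{R/2}$, and put $\mu=\min_{\partial B_R}w_\psi$. The Harnack inequality gives $w_\psi\le C\mu\Phi$ on $\partial B_R$. If $\mu>0$, we also have $w_{\tilde\psi}\le(1+\delta/\mu)w_\psi$ there. If $\mu=0$, we have $w_{\tilde\psi}\le C\delta\Phi$ there. These inequalities persist outside $B_R$ by comparison. In both cases $w_{\tilde\psi}-w_\psi\le C\delta\Phi$ outside $B_R$. By symmetry, the maps $\psi\mapsto w_\psi(\xi)/\Phi(\xi)$, $|\xi|\ge R$, are uniformly Lipschitz, which proves (ii).

(iii) The bounds on $c_0$ follow from (4.2). For a partition $(s_j)$ of $[0,z]$, write $\psi=\sum_j\psi_j$ with

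$$
\psi_j(s)=\psi((s\vee s_j)\wedge s_{j+1})-\psi(s_{j+1}).
$$

Each $\psi_j$ is constant on $[0,s_j]$ and vanishes beyond $s_{j+1}$. By (i),

$$
c_0s_j^\gamma\,\psi_j(0)\le\mathcal C[\psi_j]\le c_0s_{j+1}^\gamma\,\psi_j(0).
$$

Sum over $j$ and refine the partition. Superadditivity gives $\mathcal C\ge\mathcal C_0$, and additivity gives equality. Conversely, $\mathcal C_0$ is additive.

(iv) If the peak is adapted, then $c_0=1/\Phi_-$, and integrating the second inequality in (4.2) against $-d\psi$ gives $\mathcal C\le\mathcal C_0$. If the matrices are proportional, $\Xi$ is a time change of a fixed linear image of Brownian motion. The law of $\inf_tq(\Xi_t)$ then does not depend on the control. ∎

The product $\kappa\,\mathcal C$ does not depend on the normalization of $\Phi$.

**Proposition 4.2.** *Equation (1.3) has a unique nondecreasing solution $V\in C^1([0,\infty))$. It is concave, $V'$ is locally Lipschitz, $V'(0)=1$, and $0<V'\le1$.*

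*Proof.* Consider the equation

$$
p(z)=1-\kappa\,\mathcal C\Big[s\mapsto\int_{s\wedge z}^zp^+(r)\,dr\Big].
$$

On a bounded interval, Proposition 4.1(ii) shows that replacing $p$ by $\tilde p$ changes the right-hand side by at most $C\int_0^z|p-\tilde p|$. Picard iteration therefore gives a unique continuous solution, with $p(0)=1$. The same Lipschitz property gives $|p(z)-p(z')|\le C\int_{z'}^zp^+$ for $z'<z$. So $p$ is locally Lipschitz with $|p'|\le Cp^+$, and it stays positive. Monotonicity of $\mathcal C$ shows that $p$ is nonincreasing. Take $V=\int_0^\cdot p$. ∎

We set $V(z)=z$ for $z<0$, and $\psi_z(s):=(V(z)-V(s))^+$. Then $\psi_z\in\mathcal P_z$ and $V'(z)=1-\kappa\,\mathcal C[\psi_z]$.

## 5. The vanishing discount limit

Let $\varepsilon:=\lambda^{1/(\alpha+\beta)}$, $f_\varepsilon:=\varepsilon^{-\beta}f$ and $\mathcal O_\varepsilon:=\{|x|\ge\sqrt\varepsilon\}$. We write $o(1)$ for terms that vanish as $\varepsilon\to0$, and $\omega(h)$ for terms independent of $\varepsilon$ that vanish as $h\to0$.

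The natural time unit is $\varepsilon^{-\alpha}$. Put $Y_t:=f_\varepsilon(X_{t\varepsilon^{-\alpha}})$ and

$$
A^t_s:=\inf_{0\le r\le s}(r+Y_{t+r}),\qquad m^t_s:=\min_{0\le r\le s}Y_{t+r},\qquad Z^t:=A^t_\infty .
$$

The superscript is omitted when $t=0$. We have $m^t_s\le A^t_s\le m^t_s+s$, and

$$
(5.1)\qquad \sup_{t\ge0}e^{-\lambda t}g(X_t)=e^{-\varepsilon^\beta Z},\qquad Z^t\wedge z=s+Z^{t+s}\wedge(z\wedge A^t_s-s).
$$

For $\rho>0$, let $\tau^\rho:=\tau_{\rho\varepsilon^{-\alpha}}$. By (H2) and (3.1), for small $\varepsilon$,

$$
(5.2)\qquad f_\varepsilon\le C_\rho\ \text{ on }\{\varepsilon^\alpha G\ge\rho\},\qquad f_\varepsilon>s\ \text{ on }\{\varepsilon^\alpha G\le\rho\}\ \text{ if }\rho<\Phi_-s^{-\gamma}.
$$

Thus $Z\le\varepsilon^\alpha\tau^1+C_1$. Corollary 3.2 gives, for all $x$,

$$
(5.3)\qquad \sup_u\mathbb EZ^2\le C,\qquad \mathbb P(\tau^\rho\le h\varepsilon^{-\alpha})\le\frac{\varepsilon^\alpha G(x)+\kappa h}{\rho}\ \text{ under }u^* .
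$$

Note that $\varepsilon^\alpha G\to0$ uniformly on $\mathcal O_\varepsilon$. By Lemma 2.2(ii), at any time $t\ge1$ the state is in $\mathcal O_\varepsilon$ with probability $1-o(1)$, uniformly in $t$, $x$ and $u$. We use both facts without further comment.

### 5.1. Consistency over one time step

Let $\eta(T):=\sup_{\xi,u}\mathbb E[1\wedge\Phi(\Xi_T)]$. By Lemma 2.2(i), $\eta(T)\to0$ as $T\to\infty$.

**Lemma 5.1.** *Fix $K,T>0$ and a compact set $\mathcal K\subset\mathcal P_z$. Let $\theta$ be a finite stopping time and $M=\min_{[\theta,\theta+\varepsilon^2T]}f_\varepsilon(X)$. On $\{|X_\theta|\le K\varepsilon\}$, the following hold uniformly in $\theta$, in the control and in $\psi\in\mathcal K$.*

(a) *For every control, $\mathbb E[\psi(M)\mid\mathcal F_\theta]\ge w_\psi(X_\theta/\varepsilon)-C\eta(T)-o(1)$, where $C$ depends only on $\mathcal K$ and the data.*

(b) *The control after $\theta$ can be chosen so that $\mathbb E[\psi(M)\mid\mathcal F_\theta]\le w_\psi(X_\theta/\varepsilon)+o(1)$.*

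(c) *For every control, $\mathbb E[1\wedge\varepsilon^\alpha G(X_{\theta+\varepsilon^2T})\mid\mathcal F_\theta]\le\eta(T)+o(1)$.*

*Proof.* Lift $X$ to $\mathbb R^d$ and put

$$
\Xi_t=\varepsilon^{-1}X_\theta+\varepsilon^{-1}\int_\theta^{\theta+\varepsilon^2t}\sigma(0,u_s)\,dB_s .
$$

This is a frozen system with a rescaled control. By (H1) and Doob's inequality,

$$
\mathbb E\Big[\sup_{t\le T}|\varepsilon^{-1}X_{\theta+\varepsilon^2t}-\Xi_t|^2\,\Big|\,\mathcal F_\theta\Big]\le C_{K,T}\,\varepsilon^2 .
$$

Moreover $f_\varepsilon(\varepsilon\,\cdot)\to q$ and $1\wedge\varepsilon^\alpha G(\varepsilon\,\cdot)\to1\wedge\Phi$ locally uniformly. This gives (c), and it allows us to replace $\psi(M)$ by $\max_{t\le T}\psi(q(\Xi_t))$ up to $o(1)$ in conditional mean. Statement (b) follows by taking an $\varepsilon$-optimal control for $w_\psi$. For (a), switching to a nearly optimal control at time $T$ shows that

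$$
w_\psi(\xi)\le\mathbb E\max_{t\le T}\psi(q(\Xi_t))+\mathbb E\,w_\psi(\Xi_T).
$$

The last term is at most $C\eta(T)$ by (4.3). ∎

**Proposition 5.2.** *For every compact $\mathcal K\subset\mathcal P_z$,*

$$
\limsup_{\varepsilon\to0}\ \sup_{x\in\mathcal O_\varepsilon,\ \psi\in\mathcal K}\ \Big|\inf_u\mathbb E\,\psi(m_h)-\kappa h\,\mathcal C[\psi]\Big|\le h\,\omega(h).
$$

*Proof.* Fix $\delta>0$. Choose $\rho<1\wedge\Phi_-z^{-\gamma}$ such that $|w_\psi/\Phi-\mathcal C[\psi]|\le\delta$ on $\{\Phi\le2\rho\}$ for all $\psi\in\mathcal K$. Write $\tau=\tau^\rho$. Then $\Phi(X_\tau/\varepsilon)=\rho+o(1)$, so

$$
(5.4)\qquad |w_\psi(X_\tau/\varepsilon)-\rho\,\mathcal C[\psi]|\le\delta\rho+o(1).
$$

*Lower bound.* Take any control. Let $t_\varepsilon=h\varepsilon^{-\alpha}-1$ and $\pi=\mathbb P(\tau\le t_\varepsilon)$. On $\{\tau>t_\varepsilon\}$, the quantity $\varepsilon^\alpha G(X_{t_\varepsilon})$ is at most $\rho$, and it is $o(1)$ outside an event of probability $o(1)$. So (3.2) gives $\rho\pi\ge\kappa h(1-\pi)-o(1)$, that is,

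$$
\pi\ge\frac{\kappa h}{\rho+\kappa h}-o(1).
$$

Apply Lemma 5.1(a) at $\tau$ and use (5.4). Letting $\varepsilon\to0$ and then $T\to\infty$ gives

$$
\mathbb E\psi(m_h)\ge\frac{\kappa h\,(\mathcal C[\psi]-\delta)^+}{1+\kappa h/\rho}-o(1).
$$

*Upper bound.* Use $u^*$ until $\tau$, the control of Lemma 5.1(b) on $[\tau,\tau+\varepsilon^2T]$, and $u^*$ afterwards. By (5.2), $\psi(f_\varepsilon(X))=0$ up to time $\tau$. By (5.3), $\mathbb P(\tau\le h\varepsilon^{-\alpha})\le\kappa h/\rho+o(1)$.

Given $\mathcal F_\tau$, the probability of meeting $\{\varepsilon^\alpha G\ge\rho\}$ within the first $h\varepsilon^{-\alpha}$ units of the last phase is at most $(\eta(T)+\kappa h)/\rho+o(1)$. This follows from (5.3) and Lemma 5.1(c). Hence

$$
\mathbb E\psi(m_h)\le\frac{\kappa h}{\rho}\Big(\rho\,\mathcal C[\psi]+\delta\rho+\psi(0)\frac{\eta(T)+\kappa h}{\rho}\Big)+o(1).
$$

Let $\varepsilon\to0$ and then $T\to\infty$.

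The upper limit in the statement is thus at most $\kappa\delta h+C_\delta h^2$, and $\delta$ is arbitrary. ∎

### 5.2. Convergence of the value function

**Theorem 5.3.** *Let (H1)–(H2) hold and $\alpha>0$. Then $0<V(\infty)<\infty$. As $\lambda\to0$,*

$$
\frac{1-\vartheta_\lambda(x,1-\varepsilon^\beta z)}{\varepsilon^\beta}\to V(z),\qquad \frac{1-v_\lambda(x)}{\varepsilon^\beta}\to V(\infty),
$$

*uniformly for $z\ge0$ and $x\in\mathcal O_\varepsilon$, where $\varepsilon^\beta=\lambda^{\beta/(\alpha+\beta)}$.*

*Proof.* Let $V_\varepsilon(x,z):=\sup_u\mathbb E[Z\wedge z]$ for $z\in(-\infty,\infty]$. By (5.1) and (5.3), the two quotients differ by $O(\varepsilon^\beta)$ from $V_\varepsilon(x,z)$ and $V_\varepsilon(x,\infty)$. It suffices to prove

$$
(5.5)\qquad V_\varepsilon(x,z)\to V(z)\quad\text{uniformly for }x\in\mathcal O_\varepsilon,\ z\in(-\infty,\infty].
$$

By (5.1), the DPP reads

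$$
(5.6)\qquad V_\varepsilon(x,z)=h+\sup_u\mathbb E\,V_\varepsilon\big(X_{h\varepsilon^{-\alpha}},\,z\wedge A_h-h\big).
$$

In the spirit of [6], we treat (5.6) as a monotone scheme for (1.3). Fix $z_1>0$ and $h=z_1/n$, and let

$$
e_j=\limsup_{\varepsilon\to0}\ \sup\{|V_\varepsilon(x,z)-V(z)|:x\in\mathcal O_\varepsilon,\ z\le jh\}.
$$

Both functions equal $z$ for $z\le0$, and both lie in $[0,z]$ for $z\ge0$. So $e_1\le h$.

Let $1\le j<n$ and $h\le z\le(j+1)h$. In the right-hand side of (5.6) we may replace $V_\varepsilon$ by $V$, with an error of at most $e_j+o(1)$. Since $m_h\le A_h\le m_h+h$,

$$
(5.7)\qquad \psi_{z-h}(m_h)\le V(z-h)-V(z\wedge A_h-h)\le\big(V(z-h)-V(m_h-h)\big)^+ .
$$

Both bounds are 1-Lipschitz functions of $m_h$. They belong to $\mathcal P_{z_1}$ and are within $h$ of $\psi_z$. The 1-Lipschitz elements of $\mathcal P_{z_1}$ form a compact set. So, by Propositions 5.2 and 4.1(ii), $V_\varepsilon(x,z)$ differs from

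$$
h+V(z-h)-\kappa h\,\mathcal C[\psi_z]=V(z-h)+hV'(z)=V(z)+O(h^2)
$$

by at most $e_j+h\omega(h)+o(1)$. Therefore $e_{j+1}\le e_j+h\omega(h)$, and $e_n\le h+z_1\omega(h)$. Letting $n\to\infty$ gives uniform convergence for $z\le z_1$.

Finally, (5.3) gives $0\le V_\varepsilon(x,\infty)-V_\varepsilon(x,z)\le C/z$. Hence $V(\infty)<\infty$ and (5.5) holds. Positivity follows from $V'>0$. ∎

### 5.3. The law of the maximum

For $k>0$, consider the Weibull tail and its mean:

$$
p_k(z):=\exp\Big(-\frac{k\,z^{1+\gamma}}{1+\gamma}\Big),\qquad \mathcal W(k):=\int_0^\infty p_k=\Gamma\Big(\frac{2+\gamma}{1+\gamma}\Big)\Big(\frac{1+\gamma}{k}\Big)^{1/(1+\gamma)} .
$$

A family of controls is *asymptotically optimal* at $x$ if $\mathbb EZ\to V(\infty)$.

**Theorem 5.4.** *Let (H1)–(H2) hold, $\alpha>0$ and $x\ne0$. Put $k=\kappa c_0$.*

(a) *For every $z>0$, $\ \sup_u\mathbb P(Z>z)\to p_k(z)$.*

(b) *$\mathcal W(\kappa/\Phi_-)\le V(\infty)\le\mathcal W(k)$, and the strategy $u^*$ achieves $\liminf\mathbb EZ\ge\mathcal W(\kappa/\Phi_-)$.*

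(c) *$V(\infty)=\mathcal W(k)$ if and only if $\mathcal C$ is additive. In that case, along every asymptotically optimal family, $Z$ converges in law to the distribution with tail $p_k$.*

*Proof.* (a) Fix $\delta>0$ and $\chi\in\mathcal P_1$ with $\chi\le1$. The event $\{Z>z\}$ implies $m_h^{jh}>s_j:=z-(j+1)h$ for every $j$. Start a step in $\mathcal O_\varepsilon$, with $s_j\ge\delta$. Proposition 5.2 gives, for every control,

$$
\mathbb P(m_h\le s_j)\ge\mathbb E\chi(m_h/s_j)\ge\kappa h\,\mathcal C[\chi]s_j^\gamma-h\omega(h)-o(1).
$$

Condition successively on the steps. Let $\varepsilon\to0$, then $h\to0$, then $\delta\to0$, and take the supremum over $\chi$. This yields $\limsup\sup_u\mathbb P(Z>z)\le p_k(z)$.

Conversely, put $s_j=(z-jh)\vee\delta$. If $m_h^{jh}>s_j$ for $0\le j\le\lceil z/h\rceil$, then $Z>z$. Take $\chi\in\mathcal P_{1+\delta}$ equal to $1$ on $[0,1]$, so that $\mathcal C[\chi]\le c_0(1+\delta)^\gamma$. For each step, Proposition 5.2 provides a control with

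$$
\mathbb P(m_h\le s_j)\le kh(1+\delta)^\gamma s_j^\gamma+h\omega(h)+o(1).
$$

Concatenating these controls and taking the same limits proves (a).

(b) Under $u^*$, (5.2) and (5.3) give $\mathbb P(m_h\le s)\le\kappa hs^\gamma/\Phi_-+o(1)$ on $\mathcal O_\varepsilon$. The preceding argument then gives $\liminf\mathbb P(Z>z)\ge p_{\kappa/\Phi_-}(z)$, and we apply Fatou's lemma. The upper bound follows from (a) and (5.3).

(c) Let $e(z)=\kappa(\mathcal C-\mathcal C_0)[\psi_z]\ge0$. Equation (1.3) becomes

$$
1-e(z)=V'(z)+k\int_0^zs^\gamma V'(s)\,ds .
$$

Let $R(z)=p_k(z)^{-1}\int_z^\infty p_k$. For $z>0$ we have $kz^\gamma R(z)<p_k(z)^{-1}\int_z^\infty ks^\gamma p_k(s)\,ds=1$. Hence $-R'=1-kz^\gamma R>0$ and $R(\infty)=0$. Multiply the equation by $-R'$ and integrate. By Tonelli's theorem the right-hand side becomes $\int_0^\infty V'(-R'+ks^\gamma R)\,ds=V(\infty)$. Thus

$$
V(\infty)=\mathcal W(k)-\int_0^\infty|R'(z)|\,e(z)\,dz .
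$$

So $V(\infty)=\mathcal W(k)$ if and only if $e\equiv0$, and this is the case when $\mathcal C$ is additive.

Suppose conversely that $e\equiv0$, and let $\psi\in\mathcal P_z$ be Lipschitz. Since $V'\ge V'(z)>0$ on $[0,z]$, we have $\psi_z-\delta\psi\in\mathcal P_z$ for small $\delta>0$. The functional $\mathcal C-\mathcal C_0$ is nonnegative and superadditive, and it vanishes at $\psi_z$. It therefore vanishes at $\psi$. By density, $\mathcal C=\mathcal C_0$.

Finally, in the case of equality, consider any limit law of $Z$ along an asymptotically optimal family. Its tail is at most $p_k$ by (a), and its mean is $\int p_k$ by (5.3). So its tail is $p_k$. ∎

## 6. The role of the auxiliary variable

Let $v^{\mathrm M}_\lambda(x)$ be the infimum in (1.1) over Markov strategies, which may depend on time and on $\lambda$. By Theorem 5.4(b), the restriction to these strategies does not change the exponent in (1.2). To decide whether it changes the constant, we assume:

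**(H3)** $q\in C^2(\mathbb R^d\setminus\{0\})$, and the convex hull $\mathcal A$ of $\{a(0,u):u\in U\}$ is either

- a Pucci set $\{P:\underline aI\le P\le\overline aI\}$ with $\underline a<\overline a$, or
- a convex body with $C^1$ boundary in the space of symmetric matrices.

By Lemma 2.1, (H3) implies $\alpha>0$.

**Theorem 6.1.** *Let (H1)–(H3) hold and $x\ne0$.*

(a) *If the peak is adapted, then $V(\infty)=\mathcal W(\kappa c_0)$, and the stationary strategy $u^*$, which does not depend on $\lambda$, is asymptotically optimal.*

(b) *If the peak is not adapted, then*

$$
\limsup_{\lambda\to0}\frac{1-v_\lambda^{\mathrm M}(x)}{\lambda^{\beta/(\alpha+\beta)}}<V(\infty)<\mathcal W(\kappa c_0).
$$

Part (a) follows from Theorem 5.4(b), since $c_0=1/\Phi_-$ for an adapted peak. For (b), we first show that even a partial additivity of $\mathcal C$ forces the peak to be adapted. We then derive such an additivity from the optimality of Markov strategies.

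### 6.1. Rigidity

**Lemma 6.2.** *Under (H3), $\ w_\psi(\xi)\ge(1-C\delta)\,\psi((1-\delta)q(\xi))$ for all $\psi\in\mathcal P$, $\xi\neq0$ and $\delta\in(0,1)$.*

*Proof.* By scaling, assume $q(\xi)=1$; we may also assume that $\delta$ is small. The set $\{q\le1\}$ has $C^2$ boundary, so it contains a ball $B(\xi_0,r)$ tangent at $\xi$, with $r$ independent of $\xi$. Points where $1-\delta<q\le1$ lie within $C\delta$ of $\{q=1\}$. Hence $B(\xi_0,r-C\delta)\subset\{q\le1-\delta\}$. For $n$ large, depending only on $\nu$ and $d$, the process $|\Xi-\xi_0|^{-n}$ is a local submartingale for every control. So the smaller ball is reached with probability at least $(1-C\delta/r)^n$. ∎

Let $\mathcal Z$ be the set of $z>0$ such that

$$
(6.1)\qquad \mathcal C[\psi_{z+z'}+\psi_{z'}]=\mathcal C[\psi_{z+z'}]+\mathcal C[\psi_{z'}]\quad\text{for all small }z'>0 .
$$

**Proposition 6.3.** *Under (H3), if $\mathcal Z$ has an accumulation point in $(0,\infty)$, then the peak is adapted.*

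*Proof.* **Step 1: a common minimizer.** Let $z\in\mathcal Z$ and let $z'$ be as in (6.1). Put $w_1=w_{\psi_{z+z'}}$, $w_2=w_{\psi_{z'}}$ and $w_3=w_{\psi_{z+z'}+\psi_{z'}}$. Then $E:=w_3-w_1-w_2\ge0$.

On the connected set $\{q>z+z'\}$, choose a measurable $a^*(\xi)\in\mathcal A$ with $\operatorname{Tr}[a^*D^2w_3]=0$. We have $\operatorname{Tr}[a^*D^2w_i]\ge0$ for $i=1,2$, so $\operatorname{Tr}[a^*D^2E]\le0$.

If $E\not\equiv0$ there, the strong maximum principle gives $E\ge\delta w_3$ on a large sphere for some $\delta>0$. By comparison the same holds outside that sphere, which contradicts (6.1). So $E\equiv0$, and $\operatorname{Tr}[a^*D^2w_i]=0$ for $i=1,2$. Consequently,

$$
F\big(D^2(w_1+w_2/\mathcal C[\psi_{z'}])\big)=0\quad\text{in }\{q>z+z'\}.
$$

Let $z'\to0$. Then $w_1\to w:=w_{\psi_z}$ uniformly. Also $\psi_{z'}(z'\,\cdot)/z'\to(1-\cdot)^+$ in $\mathcal P_1$. By scaling and Proposition 4.1(ii), $w_2/\mathcal C[\psi_{z'}]\to\Phi$ locally uniformly away from $0$.

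Stability of viscosity solutions gives $F(D^2w+D^2\Phi)=0$ in $\{q>z\}$. As $F(D^2w)=F(D^2\Phi)=0$, at each point of this set a single matrix $a^*\in\mathcal A$ minimizes both $\operatorname{Tr}[\,\cdot\,D^2w]$ and $\operatorname{Tr}[\,\cdot\,D^2\Phi]$.

**Step 2: $w$ is a multiple of $\Phi$ on $\{q\ge z\}$.**

*Pucci case.* Here $\Phi$ is a multiple of $|\xi|^{-\alpha}$. The unique minimizer for $D^2\Phi$ is

$$
a^*=\underline a\,e\otimes e+\overline a\,(I-e\otimes e),\qquad e=\xi/|\xi| .
$$

The set $\mathcal A$ is invariant under conjugation by rotations. Differentiating $\operatorname{Tr}[Qa^*Q^TD^2w]$ at $Q=I$ shows that $a^*$ commutes with $D^2w$. So $D^2w\,\xi$ is parallel to $\xi$.

This vector is the gradient of $\xi\cdot Dw-w=r^2\partial_r(w/r)$, where $r=|\xi|$. That function is therefore radial outside a large ball. Since $w/r\to0$ at infinity, $w$ is radial there too, and by comparison it is a multiple of $\Phi$ there. Finally, $w$ solves the linear equation $\operatorname{Tr}[a^*D^2w]=0$, whose coefficients are analytic. So $w$ is analytic, and the identity extends to $\{q>z\}$.

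*Smooth case.* We have $D^2\Phi\ne0$, because $\xi\cdot D^2\Phi\,\xi=\alpha(\alpha+1)\Phi$. So $a^*\in\partial\mathcal A$. Uniqueness of the supporting hyperplane at $a^*$ gives $D^2w=\mu D^2\Phi$ for a continuous function $\mu$.

Since $\operatorname{Tr}[a^*D^2\Phi]=0$ and $a^*>0$, the rank of $D^2\Phi$ is at least two. Locally, two partial derivatives $y_1=\partial_i\Phi$ and $y_2=\partial_j\Phi$ are therefore the first two coordinates of a $C^1$ chart. The relation $d(\partial_iw)=\mu\,dy_1$ shows that $\mu$ depends only on $y_1$. In the same way it depends only on $y_2$. Hence $\mu$ is constant. The function $w-\mu\Phi$ is then affine and tends to $0$ at infinity, so it vanishes.

In both cases the identity extends to $\{q=z\}$ by continuity.

**Step 3: the level sets.** Take $z<\tilde z$ in $\mathcal Z$. The function $\chi=\psi_{\tilde z}-\psi_z$ belongs to $\mathcal P_{\tilde z}$ and equals $\|\chi\|>0$ on $[0,z]$. Moreover,

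$$
w_\chi\le w_{\psi_{\tilde z}}-w_{\psi_z}\le\|\chi\| .
$$

On $\{q=\tilde z\}$, the middle term is a multiple of $\Phi$ by Step 2. On the same set, Lemma 6.2 gives $w_\chi\ge(1-C(1-z/\tilde z))\|\chi\|$. Hence $\Phi_-/\Phi_+\ge1-C(1-z/\tilde z)$. By assumption, $z/\tilde z$ can be taken arbitrarily close to $1$. ∎

### 6.2. Asymptotically optimal Markov strategies

**Lemma 6.4.** *There is $c\in(0,1)$ such that, for every Markov strategy, every bounded Borel $\phi$, and all $r\ge0$ and $n\in\mathbb N$,*

$$
\operatorname{osc}_x\mathbb E_{r,x}\phi(X_{r+n})\le(1-c)^n\operatorname{osc}\phi .
$$

*Proof.* It suffices to treat $n=1$ and $0\le\phi\le1$. Let $H(t,x)=\mathbb E_{t,x}\phi(X_{r+1})$ on $[r,r+1]\times\mathbb T^d$. One of the sets $\{H\ge\frac12\}$ and $\{H\le\frac12\}$ contains a closed set of measure at least $\frac13$. By the Krylov–Safonov estimate [20], the process $(t,X_t)$ started at any $(r,x)$ meets such a set with probability at least $2c$, where $c>0$ depends only on the data. The strong Markov property gives $H(r,\cdot)\ge c$ or $H(r,\cdot)\le1-c$. ∎

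Fix a sequence $\varepsilon\to0$ and corresponding Markov strategies, all started at $x\ne0$. We pass to subsequences freely. For $t\ge0$ and $z\in(0,\infty]$, call the pair $(t,z)$ *good* if $\mathbb E[Z^t\wedge z]\to V(z)$.

**Lemma 6.5.** *Let $(t,z)$ be good and $s>0$. Put*

$$
s^-=s-\varepsilon^{\alpha/2},\qquad \zeta=z\wedge A^t_s-s,\qquad \zeta^-=z\wedge A^t_{s^-}-s .
$$

(a) *$\mathbb EV(\zeta)\to V(z)-s$ and $\mathbb E|V(\zeta^-)-V(\zeta)|\to0$.*

(b) *If $\zeta$ converges in law on $[-s,\infty]$, then $(t+s,y)$ is good for every $y\in(0,\infty)$ in the support of the limit.*

(c) *If $s<z<\infty$, then $(t+s,z-s)$ is good along a subsequence.*

*Proof.* We have $\zeta\le\zeta^-$. By (5.1) and (5.5),

$$
V(z)-s=\mathbb E[Z^{t+s}\wedge\zeta]+o(1)\le\mathbb EV(\zeta)+o(1)\le\mathbb EV(\zeta^-)+o(1)\le V(z)-s+o(1).
$$

The last inequality is the DPP (5.6) with step $s^-$, applied conditionally at rescaled time $t$, together with (5.5). This proves (a). Since $V$ is continuous, bounded above and strictly increasing, $\zeta$ and $\zeta^-$ have the same limit laws.

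Let $\phi_\varepsilon(y)=\mathbb E[Z^{t+s}\wedge y]$. The variable $\zeta^-$ is known $\varepsilon^{-\alpha/2}$ units of original time before the path defining $Z^{t+s}$ begins. By the Markov property, Lemma 6.4 and (5.3),

$$
\mathbb E\phi_\varepsilon(\zeta^-)=\mathbb E[Z^{t+s}\wedge\zeta^-]+o(1)\ge\mathbb E[Z^{t+s}\wedge\zeta]+o(1)=\mathbb EV(\zeta^-)+o(1).
$$

On the other hand, $\phi_\varepsilon\le V+o(1)$ uniformly, by (5.5). So $\mathbb E|V-\phi_\varepsilon|(\zeta^-)\to0$. The functions $V-\phi_\varepsilon$ are 1-Lipschitz, hence they tend to $0$ at every finite point of the support of the limit law. This is (b).

For (c), pass to a subsequence along which $\zeta$ converges in law. If $z-s$ were not in the support, there would be $z''<z$ such that $z\wedge A^t_s\le z''$, and hence $Z^t\le z''$, with probability tending to $1$. This would give $V(z)\le V(z'')$, which is false. Now apply (b). ∎

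**Lemma 6.6.** *If $(t,z)$ and $(t,z')$ are good, with $z,z'<\infty$, then $\mathcal C[\psi_z+\psi_{z'}]=\mathcal C[\psi_z]+\mathcal C[\psi_{z'}]$.*

*Proof.* For small $h$, Lemma 6.5(a) and the first inequality in (5.7) give

$$
\limsup_{\varepsilon\to0}\mathbb E\,\psi_{z-h}(m_h^t)\le h+V(z-h)-V(z)=\kappa h\,\mathcal C[\psi_z]+O(h^2).
$$

The same holds for $z'$. Add the two inequalities, and apply Proposition 5.2 to $\psi_{z-h}+\psi_{z'-h}$, conditionally at rescaled time $t$. Dividing by $h$ and letting $h\to0$ gives $\mathcal C[\psi_z+\psi_{z'}]\le\mathcal C[\psi_z]+\mathcal C[\psi_{z'}]$. The reverse inequality is superadditivity. ∎

*Proof of Theorem 6.1(b).* If $V(\infty)=\mathcal W(\kappa c_0)$, then $\mathcal C$ is additive and $\mathcal Z=(0,\infty)$. The peak is then adapted by Proposition 6.3. This proves the second inequality.

Suppose that the first inequality fails. By (5.1) and (5.3), there is then a sequence of Markov strategies for which $(0,\infty)$ is good. Fix $t_0\in(0,V(\infty))$, and let $\zeta$ and $\zeta^-$ be as in Lemma 6.5 with $t=0$, $z=\infty$ and $s=t_0$. Let $\Lambda$ be their common limit law along a subsequence.

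**Step 1: $\Lambda$ charges $(0,\infty)$.** By Lemma 6.5(a), $\int V\,d\Lambda=V(\infty)-t_0>0$, so $\Lambda((0,\infty])>0$. By (5.2) and Corollary 3.2,

$$
\mathbb P(\zeta>C_\rho)\le\mathbb P(\tau^\rho>t_0\varepsilon^{-\alpha})\le\frac{\rho}{\kappa t_0}
$$

for every $\rho>0$. Hence $\Lambda(\{\infty\})=0$.

**Step 2: $\Lambda$ has no atom in $(0,\infty)$.** Fix $y>0$ and a small $\delta>0$. Let $\theta$ be the first original time $r$ at which

$$
\varepsilon^\alpha r+f_\varepsilon(X_r)\le y+t_0+\delta .
$$

Since $x\ne0$, equality holds at $\theta$ for small $\varepsilon$. On the event $H=\{\varepsilon^\alpha\theta\le t_0-\varepsilon^{\alpha/2}\}$, the number $\varsigma=f_\varepsilon(X_\theta)$ lies in $[y,y+t_0+\delta]$. In particular $|X_\theta|\le K\varepsilon$ there, for a fixed $K$.

Let $\psi$ equal $1$ on $[0,\varsigma-3\delta]$, vanish beyond $\varsigma-2\delta$, and be affine in between. These functions range over a compact family. By Lemma 6.2, $w_\psi(X_\theta/\varepsilon)\ge1-C\delta$, where $C$ depends on $y$ but not on $\delta$. Apply Lemma 5.1(a) with $T$ large. On $H$, with conditional probability at least $1-2C\delta-o(1)$, the process $f_\varepsilon(X)$ falls below $\varsigma-2\delta$ within time $\varepsilon^2T$. When it does, $\zeta\le y-\delta+o(1)$.

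The event $\{|\zeta^--y|<\delta/2\}$ is contained in $H$. By Lemma 6.5(a), the probability that it occurs together with such a fall tends to $0$. Therefore $\Lambda((y-\delta/2,y+\delta/2))\le2C\delta$, and $y$ is not an atom.

**Step 3: conclusion.** By Steps 1 and 2, the set $S=\operatorname{supp}\Lambda\cap(0,\infty)$ is nonempty and has no isolated point. Take $y'<y$ in $S$. By Lemma 6.5(b), the pairs $(t_0,y)$ and $(t_0,y')$ are good. By Lemma 6.5(c), for each $s\in(0,y')$ the pairs $(t_0+s,y-s)$ and $(t_0+s,y'-s)$ are good along a common subsequence. Lemma 6.6 then gives (6.1) with $z=y-y'$ and $z'=y'-s$. So $y-y'\in\mathcal Z$.

Since $y$ is not isolated in $S$, the set $\mathcal Z$ has an accumulation point in $(0,\infty)$. By Proposition 6.3 the peak is adapted, a contradiction. ∎

## 7. Examples

In this section $g$ is $C^2$ near its maximum point and $D^2g(0)<0$. Thus $\beta=2$ and $q(\xi)=-\frac12\xi\cdot D^2g(0)\xi$.

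**Brownian motion.** Let $d=3$, $b=0$, $\sigma=I$ and $q=|\xi|^2$. Then $\Phi=|\xi|^{-1}$ and $c_0=1$. Integrating $\frac12\Delta G=\kappa-2\pi\delta_0$ over the torus gives $\kappa=2\pi$. Hence

$$
1-v_\lambda(x)\sim\Gamma(5/3)\,\big(3\lambda/4\pi\big)^{2/3}.
$$

**Two controls in the plane.** Let $0<\mu<1$, and let the controller choose between $\sigma=\operatorname{diag}(\mu,1)$ and $\sigma=\operatorname{diag}(1,\mu)$. The drift is arbitrary, subject to (H1). Put

$$
\alpha=\frac{\pi}{2\arctan\mu}-2,\qquad \Phi(\xi)=\operatorname{Re}\,(\xi_1+i\mu\xi_2)^{-\alpha}\quad\text{for }|\xi_2|\le\xi_1,
$$

and extend $\Phi$ by the symmetries of the square. In this sector $\Phi>0$ and $\Phi_{22}=-\mu^2\Phi_{11}$. Moreover,

$$
\Phi_{11}=\alpha(\alpha+1)\operatorname{Re}\,(\xi_1+i\mu\xi_2)^{-\alpha-2}\ge0,
$$

with equality on the diagonals. Thus $\mu^2\Phi_{11}+\Phi_{22}=0\le\Phi_{11}+\mu^2\Phi_{22}$, which means $F(D^2\Phi)=0$.

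On the diagonal $\xi_1=\xi_2$ we have $\Phi_{11}=\Phi_{22}=0$, and Euler's identity for $D\Phi$ then gives $\Phi_1=\Phi_2$. So the extension is $C^2$, and $\Phi$ is the fundamental solution. Theorem 5.3 gives

$$
1-v_\lambda(x)\sim V(\infty)\,\lambda^{\frac4\pi\arctan\mu}.
$$

With either matrix used alone, the gap is only of order $\lambda\log(1/\lambda)$, by Theorem 3.3.

**Pucci sets.** Suppose that $a(0,u)$ ranges over $\{P:\underline aI\le P\le\overline aI\}$ with $\underline a<\overline a$. Then $\Phi=|\xi|^{-\alpha}$ with $\alpha=(d-1)\overline a/\underline a-1$, and the gap is of order $\lambda^{2/(\alpha+2)}$.

If $D^2g(0)$ is a multiple of the identity, the stationary feedback $u^*$ is asymptotically optimal and the rescaled maximum has a Weibull limit. For every other negative definite Hessian, Markov strategies lose a fixed fraction of the gap, even when they depend on time and on $\lambda$.

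## 8. Conclusions

For periodic, uniformly elliptic systems in dimension $d\geq2$ with a single homogeneous peak, we have determined the first correction to the value of the discounted running maximum problem as the discount vanishes. Its order depends only on the degree of the peak and on the diffusion matrices available there. The drift, and the coefficients elsewhere, enter through the single number $\kappa$. When $\alpha>0$, the augmented HJB equation reduces in the limit to the Volterra equation (1.3). Under (H3), the auxiliary variable improves the leading constant exactly when the peak is not adapted.

Three questions are left open: the limit law of the optimal maximum when $\mathcal C$ is not additive, the exact constant achieved by Markov strategies in that case, and the extension to several peaks or to degenerate noise.
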